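\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{Continuum-marginal optimal transport from samples:\\
the exact convergence threshold of the kernel method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakano's kernel method approximates the minimum-energy velocity field of a flow of probability measures by penalizing the continuity equation with a weight $\lambda$. Its convergence is known for deterministic dynamics with exactly known, regular densities. We prove convergence of the minimizers of the sample objective, built from $N$ particles at each of $M$ random times. The flow only needs to have finite energy, and the Nelson problem is included. For the Gaussian kernel and every such flow other than a single moving point, the sample minimizers converge as $\lambda\to\infty$ if and only if $\lambda=o(M^{2/3})$, however large $N$ is. The squared sampling error is asymptotic to an explicit constant times $\lambda^{3/2}/M$. We also give a data-driven weight which is consistent for every flow of finite energy. For bounded $N$ it attains the minimax rate on each class of flows with polynomially decaying penalization bias.
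\end{abstract}

\section{Introduction}

In the dynamic formulation of \citet{BB}, optimal transport selects the velocity field of least kinetic energy that carries one probability measure to another. If a marginal $\mu_t$ is prescribed at every time, one obtains the continuum-marginal problem. If in addition the particles are subject to a Brownian noise of intensity $\sigma>0$, one obtains the Nelson problem. We refer to \citet{Mikami} for both. In either case there is a unique optimal field $u^*$ as soon as the energy is finite.

\paragraph{From known marginals to sampled marginals.}
\citet{Nakano} embeds the residual of the continuity equation in a reproducing kernel Hilbert space (RKHS) and adds its squared norm to the energy, with a weight $\lambda$. The main result of that paper, its Theorem~2, states that near-minimizers converge to $u^*$ as $\lambda\to\infty$. It assumes that $\sigma=0$, that the marginals have bounded densities with an integrable time derivative, and that they are known exactly. It gives no rate.

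The algorithm minimizes a different functional, computed from $N$ particles at each of $M$ times. The convergence of its minimizers, their rate, the choice of $\lambda$, and the case $\sigma>0$ are all left open in \citet[Section~5]{Nakano}. A law of large numbers for the objective does not settle these questions, because the sampling error is multiplied by $\lambda$, which has to diverge. Nor do the usual perturbation bounds for Tikhonov regularization apply directly. The penalty is an $L^2$ norm in time, while the empirical flow is a sum of point masses in time.

\paragraph{Related work.}
The closest statistical result is that of \citet{YBM}. They determine, for all large $M$ and $N$, the minimax rate for estimating $u^*$ over H\"older classes, and attain it by a sieve version of action matching \citep{AM}. They work with $\sigma=0$ on a cube, with densities bounded above and away from zero, and with velocities that are at least Lipschitz in space. For $\sigma>0$, \citet{Galerkin} analyzes a Galerkin estimator of a gradient drift, with bounds that depend on the conditioning of the basis, and \citet{Lavenant} prove consistency of an entropic estimator of the law on paths. These works do not treat the sample problem of \citet{Nakano}. To our knowledge, no earlier estimator has been shown to converge to $u^*$ for every flow of finite energy.

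\emph{Kernel regularization.}
A static relative of the method is the Stein score estimator of \citet{LiTurner}, analyzed by \citet{ZSZ}. We borrow several classical tools: the spectral theory of Tikhonov regularization \citep{EHN}, the relative comparison of empirical and population covariance operators \citep{CDV}, and the principle of \citet{Lepski}, used with empirical norms as in \citet{BMM}. Our computation of the variance is an operator-valued form of the equivalent-kernel idea of \citet{Silverman}.

\paragraph{Our contribution.}
We analyze the sample objective of \citet{Nakano} without changing it. Throughout, $\sigma\ge0$ is arbitrary, and we assume no density, no moments and no regularity of $u^*$. Theorem~\ref{thm:bound} bounds the error of the sample minimizers, for random times and for a grid. Our main result, Theorem~\ref{thm:main}, gives the exact asymptotic error for random times, and shows that $\lambda=o(M^{2/3})$ is necessary and sufficient for convergence. The necessity holds for each individual nondegenerate flow, and not only in the worst case. Theorem~\ref{thm:adapt} gives a data-driven weight with an oracle inequality. Theorem~\ref{thm:minimax} shows that the resulting rates are minimax on the classes defined by the bias.

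\paragraph{Outline.}
Section~\ref{sec:problem} states the problem and Section~\ref{sec:methods} the results. Section~\ref{sec:examples} evaluates the variance constant in two examples. The theorems are proved in Appendices~\ref{app:bound}--\ref{app:minimax}.

\paragraph{Notation.}
The time horizon is $1$. A general horizon reduces to this one by rescaling time, also in the kernel. A point of $[0,1]\times\R^d$ is written $z=(s,x)$, and $\nabla$, $\Delta$ act on $x$. The space $C_b^\nu$ consists of functions with bounded continuous derivatives up to order $\nu$. Unless stated otherwise, $c$ denotes a positive constant that may change from line to line and depends only on $d$, the kernel, $\sigma$, and an upper bound for the energy of the flow.

\section{Problem formulation}\label{sec:problem}

Let $\mu=\{\mu_t\}_{0\le t\le1}$ be a weakly continuous family of Borel probability measures on $\R^d$. Put $\rho(dz)=\mu_s(dx)\,ds$, and let $\|\cdot\|_\rho$ be the norm of the space $L^2(\rho)$ of square-integrable vector fields. Fix $\sigma\ge0$ and put $\cL=\partial_s+(\sigma^2/2)\Delta$. Let $\nu=1$ if $\sigma=0$, and $\nu=2$ otherwise. For $u\in L^2(\rho)$ and $\varphi\in C_b^\nu(\R^{d+1})$ define
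\[
 L_t^u(\varphi)=\int\one[s\le t]\,(\cL\varphi+u\cdot\nabla\varphi)\,d\rho
 -\int\varphi(t,\cdot)\,d\mu_t+\int\varphi(0,\cdot)\,d\mu_0 .
\]
Let $\mathcal U_\sigma$ be the set of $u\in L^2(\rho)$ such that $L_t^u(\varphi)=0$ for all $t$ and $\varphi$. We study
\begin{equation}\tag{$P$}
 V=V_\sigma(\mu):=\inf_{u\in\mathcal U_\sigma}\|u\|_\rho^2 .
\end{equation}
\emph{Our only standing assumption on the flow is $V<\infty$.} Then $\mathcal U_\sigma$ is a nonempty closed affine subspace of $L^2(\rho)$, so $(P)$ has a unique minimizer $u^*$. Under the density assumption (A3) of \citet{Nakano}, and for $\sigma=0$, this is the problem of that paper. The additional condition $\mathrm{div}(pu)\in L^1$ imposed there, with $p$ the density, then follows from the equation.

\section{Methods}\label{sec:methods}

\subsection{Kernel embedding of the constraint}

Let $\cH$, with norm $\|\cdot\|$, be the RKHS of a real translation-invariant kernel $K$ on $\R^{d+1}$. We always assume the following, as does \citet{Nakano}.
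\begin{enumerate}
\item[(A1)] $K(z)=\int e^{i\omega\cdot z}\widehat K(\omega)\,d\omega$, where $\widehat K\ge0$ is continuous and has support $\R^{d+1}$.
\item[(A2)] $\int(1+|\omega|^{2\nu})\widehat K(\omega)\,d\omega<\infty$.
\end{enumerate}
Some statements use a stronger condition, which the Gaussian kernel satisfies.
\begin{enumerate}
\item[(A2$^+$)] $\int(1+|\omega|^{8})\widehat K(\omega)\,d\omega<\infty$.
\end{enumerate}
Write $k_z=K(\cdot-z)$. The map $k_z\mapsto e^{i\omega\cdot z}$ extends to an isometry of $\cH$ into $L^2(\widehat K\,d\omega)$. Hence $z\mapsto k_z$ is of class $C_b^\nu$, and $\cH$ embeds continuously in $C_b^\nu$. Under (A2$^+$) the same holds with $4$ in place of $\nu$. Define $\ell_z,\Theta_t\in\cH$ and $G_z:\R^d\to\cH$ by
\[
 \ell_z=\cL_zk_z,\qquad \Theta_t=\int k_{(t,x)}\,\mu_t(dx),\qquad G_zb=\sum_{j=1}^db_j\,\partial_{x_j}k_z .
\]
Then $G_z^*\varphi=\nabla\varphi(z)$, and $G_z^*k_z=0$ because $K$ is even. Fix $\kappa\ge1$ that bounds $\|k_z\|$, $\|\ell_z\|$ and the Hilbert--Schmidt norm of $G_z$. This constant is computable from $K$ and $\sigma$. On $\cH$, the functional $L_t^u$ is represented by
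\[
 H_t^u=\int\one[s\le t]\,\bigl(\ell_z+G_zu(z)\bigr)\,\rho(dz)-\Theta_t+\Theta_0 .
\]

\begin{prop}\label{prop:embed}
A field $u\in L^2(\rho)$ belongs to $\mathcal U_\sigma$ if and only if $H_t^u=0$ for a.e.\ $t$.
\end{prop}

\begin{proof}
Necessity follows from $\cH\subset C_b^\nu$. For sufficiency we use the Fourier argument for kernel embeddings of distributions \citep[cf.][]{SGS}. By the isometry above,
$\|H_t^u\|^2=\int|L_t^u(e^{i\omega\cdot})|^2\widehat K(\omega)\,d\omega$.
If this vanishes, the continuous function $\omega\mapsto L_t^u(e^{i\omega\cdot})$ is zero by (A1). Fourier inversion gives $L_t^u(\varphi)=0$ for smooth compactly supported $\varphi$. Cutoff, mollification and dominated convergence extend this to $C_b^\nu$. Finally, $L_t^u(\varphi)$ is continuous in $t$, so it vanishes for every $t$.
\end{proof}

\subsection{The relaxed problem}

Put $Y=L^2(0,1;\cH)$. The relaxed problem is the minimization over $L^2(\rho)$ of
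\[
 J_\lambda(u)=\|u\|_\rho^2+\lambda\|H^u\|_Y^2 .
\]
For $u\in L^2(\rho)$, $y\in Y$ and bounded measurable $F:[0,1]\to\cH$, set
\[
 (Au)(t)=\int\one[s\le t]\,G_zu(z)\,\rho(dz),\qquad
 (\cI y)(t)=\int_t^1y(t')\,dt',\qquad (\cG F)(z)=G_z^*F(s).
\]
The operator $A:L^2(\rho)\to Y$ is bounded, and $A^*y=\cG\cI y$ is a function defined at every point. We write
\[
 R_\lambda=(I+\lambda A^*A)^{-1},\qquad \beta_\lambda=\|R_\lambda u^*\|_\rho .
\]

\begin{prop}\label{prop:pop}
The minimizer of $J_\lambda$ is $u_\lambda=u^*-R_\lambda u^*$. As $\lambda\to\infty$ we have $\beta_\lambda\downarrow0$ and $\min J_\lambda\uparrow V$. If $\lambda_j\to\infty$ and $\limsup_jJ_{\lambda_j}(u_j)\le V$, then
\[
 \|u_j-u^*\|_\rho\to0,\qquad \lambda_j\|H^{u_j}\|_Y^2\to0,\qquad J_{\lambda_j}(u_j)\to V .
\]
\end{prop}

\begin{proof}
By Proposition~\ref{prop:embed}, $H^u=A(u-u^*)$ and $\mathcal U_\sigma=u^*+\ker A$. Thus $u^*\in(\ker A)^\perp=\overline{\operatorname{ran}A^*}$, and $\beta_\lambda\downarrow0$ by the spectral theorem. Put $|w|_\lambda^2=\|w\|_\rho^2+\lambda\|Aw\|_Y^2$. Completing the square gives
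\[
 J_\lambda(u)=V-\langle u^*,R_\lambda u^*\rangle_\rho+|u-u_\lambda|_\lambda^2,\qquad
 |u_\lambda-u^*|_\lambda^2=\langle u^*,R_\lambda u^*\rangle_\rho\to0 .
\]
Hence $|u_j-u^*|_{\lambda_j}\to0$, and all assertions follow.
\end{proof}

This standard argument already extends Theorem~2 of \citet{Nakano} to all flows of finite energy and all $\sigma\ge0$. We use the pointwise version of $u_\lambda$ given by its first-order condition:
\begin{equation}\label{eq:ulam}
 u_\lambda=A^*y_\lambda=\lambda\cG F[u_\lambda],\qquad y_\lambda=-\lambda H^{u_\lambda},\qquad \|y_\lambda\|_Y^2\le\lambda V .
\end{equation}
Here $F[u]=-\cI H^u$, that is,
\begin{equation}\label{eq:F}
 F[u](t)=\int\Bigl\{\one[t\le s]\,k_z-(1-t\vee s)\bigl(\ell_z+G_zu(z)\bigr)\Bigr\}\rho(dz)-(1-t)\Theta_0 .
\end{equation}

\subsection{The sample problem}

We speak of \emph{random times} if $t_1,\dots,t_M$ are independent and uniform on $[0,1]$, and of a \emph{grid} if they are deterministic with $t_m\in[(m-1)/M,m/M]$. Given the times, we draw $N$ particles from each $\mu_{t_m}$ and $N_0$ particles $X_0^{(j)}$ from $\mu_0$, all independently. Let $z_p=(s_p,x_p)$, $p\le n:=MN$, be the space-time points of the first sample. Put
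\[
 \hat\rho=\frac1n\sum_{p=1}^n\delta_{z_p},\qquad
 \hat\Theta_0=\frac1{N_0}\sum_{j=1}^{N_0}k_{(0,X_0^{(j)})},\qquad
 \ell_p^u=\ell_{z_p}+G_{z_p}u(z_p),
\]
and let $\|\cdot\|_n$ be the norm of $L^2(\hat\rho)$. The objective of \citet[Section~3.4]{Nakano} is $\hat J_\lambda(u)=\|u\|_n^2+\lambda\hat{\mathcal Q}(u)$, where
\[
 \hat{\mathcal Q}(u)=\frac1{n^2}\sum_{p\ne q}\Bigl\{(1-s_p\vee s_q)\langle\ell_p^u,\ell_q^u\rangle
 -2\,\one[s_p\le s_q]\langle\ell_p^u,k_{z_q}\rangle\Bigr\}
 +\frac2n\sum_p(1-s_p)\langle\ell_p^u,\hat\Theta_0\rangle .
\]
It is a quadratic function on the finite-dimensional space $L^2(\hat\rho)$. Define $\hat A$ and $\hat F$ like $A$ and $F$, with $\hat\rho,\hat\Theta_0$ in place of $\rho,\Theta_0$. Then $\hat A^*y$ is the restriction of $A^*y$ to the sample. Since $G_z^*k_z=0$, the stationary points $v$ of $\hat J_\lambda$ are the solutions of
\begin{equation}\label{eq:EL}
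 v=\lambda\cG\hat F[v]+\lambda D[v]\quad\text{in }L^2(\hat\rho),\qquad
 D[v](z)=\frac{1-s}{n}\,G_z^*\bigl(\ell_z+G_zv(z)\bigr).
\end{equation}
The term $D$ comes from the omitted diagonal. Its linear part $D_0$ satisfies $0\le D_0\le\kappa^2/n$, and \eqref{eq:EL} reads
\begin{equation}\label{eq:linear}
 (I+\lambda B)v=\lambda\bigl(\cG\hat F[0]+D[0]\bigr),\qquad B=\hat A^*\hat A-D_0 .
\end{equation}
If $\lambda\le n/(2\kappa^2)$, then $I+\lambda B\ge1/2$. In that case $\hat J_\lambda$ has a unique minimizer $v_\lambda\in L^2(\hat\rho)$, and
\begin{equation}\label{eq:convex}
 \|u-v_\lambda\|_n^2\le2\bigl(\hat J_\lambda(u)-\min\hat J_\lambda\bigr).
\end{equation}
The objective determines a field only at the sample points. Off the sample we use the empirical counterpart of \eqref{eq:ulam},
\[
 \hat u_\lambda:=\lambda\cG\hat F[v_\lambda].
\]
This is a gradient field given by a finite kernel expansion.

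\begin{thm}\label{thm:bound}
There is a constant $c$ such that the following holds for $M\ge c$ and all $N,N_0\ge1$.
\begin{enumerate}
\item[\rm(a)] For random times and $1\le\lambda\le M^{3/4}$,
\[
 \E\|v_\lambda-u^*\|_n^2+\E\|\hat u_\lambda-u^*\|_\rho^2
 \le4\beta_\lambda^2+c\Bigl(\frac{\lambda^{3/2}}{M}+\frac{\lambda}{N_0}\Bigr).
\]
\item[\rm(b)] Under {\rm(A2$^+$)}, for a grid and $1\le\lambda\le\min\{M/c,\,n^{3/4}\}$,
\[
 \E\|\hat u_\lambda-u^*\|_\rho^2
 \le2\beta_\lambda^2+c\Bigl(\frac{\lambda^{3/2}}{MN}+\frac{\lambda^2}{M^2}+\frac{\lambda}{N_0}\Bigr).
\]
\end{enumerate}
\end{thm}

\begin{proof}[Proof sketch]
The first term of $\hat F$ jumps at each observation time. We replace every jump by a ramp of width $h$. The ramps act as a noise in $Y$ and contribute $\lambda/(Mh)$. The remainder enters \eqref{eq:EL} directly and contributes $\lambda^2h/M$. The two balance at $h=\lambda^{-1/2}$. Appendix~\ref{app:bound} gives the complete proof.
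\end{proof}

\subsection{The exact threshold}

Define the positive trace-class operators $S_t=\int G_{(t,x)}G_{(t,x)}^*\,\mu_t(dx)$ on $\cH$. For $1\le N\le\infty$ put
\[
 \Gamma_N=\frac14\int_0^1\Bigl\{\Bigl(1-\frac1N\Bigr)\langle S_t^{1/2}\Theta_t,\Theta_t\rangle
 +\frac1N\int\langle S_t^{1/2}k_{(t,x)},k_{(t,x)}\rangle\,\mu_t(dx)\Bigr\}dt .
\]
By Jensen's inequality, $\Gamma_\infty\le\Gamma_N\le\Gamma_1\le\kappa^3/4$. We also write $\tau_\lambda^2=\lambda^{3/2}/M$.

\begin{thm}\label{thm:main}
Assume {\rm(A2$^+$)} and take random times. Let $M\to\infty$, with $N_0\ge M$, an arbitrary $N=N(M)$, and deterministic weights $\lambda=\lambda(M)\to\infty$.
\begin{enumerate}
\item[\rm(a)] If $\lambda\le M^{3/4}$, then
\begin{align}
 \|v_\lambda-u_\lambda\|_n^2&=\bigl(\Gamma_N+o_\Prob(1)\bigr)\frac{\lambda^{3/2}}M,\label{eq:exact1}\\
 \|\hat u_\lambda-u^*\|_\rho^2&=\beta_\lambda^2+\Gamma_N\frac{\lambda^{3/2}}M+o_\Prob(\beta_\lambda^2+\tau_\lambda^2).\label{eq:exact2}
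\end{align}
\item[\rm(b)] If $\lambda=o(M^{2/3})$, then $\|v_\lambda-u^*\|_n$ and $\|\hat u_\lambda-u^*\|_\rho$ tend to zero in mean square.
\item[\rm(c)] Conversely, let $\Gamma_\infty>0$. Suppose that some random fields $v=v^{(M)}$ are stationary points of $\hat J_\lambda$ with probability tending to one, and that $\|v-u^*\|_n\to0$ in probability. Then $\lambda=o(M^{2/3})$.
\item[\rm(d)] Let $K(0,x)=\phi(|x|)$ with $\phi'<0$ on $(0,\infty)$, as for the Gaussian kernel. Then $\Gamma_\infty>0$ unless every $\mu_t$ is a Dirac mass.
\end{enumerate}
\end{thm}

\begin{rem}[Scope of Theorem~\ref{thm:main}]
Part (b) does not need (A2$^+$). By \eqref{eq:convex}, its conclusion in $\|\cdot\|_n$ holds for any fields whose objective value is within $o(1)$ of the minimum. Part (c) places no upper bound on $\lambda$. It concerns minimization over all fields, and says nothing about a fixed small dictionary, which regularizes the problem by itself.
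\end{rem}

\begin{proof}[Proof sketch]
To first order, the error is an average of $M$ independent responses to a jump. As $\lambda\to\infty$, the response to a jump $k\in\cH$ at time $t$ has the profile $\frac12\operatorname{sgn}(t-s)\exp(-|t-s|\sqrt{\lambda S_t})\,k$, whose energy yields $\Gamma_N$. For (c), a resolvent identity shows that convergence at a large weight forces convergence at a weight of exact order $M^{2/3}$, which (a) rules out. Appendix~\ref{app:main} gives the complete proof.
\end{proof}

\subsection{Choice of the weight and optimal rates}

Let $\Lambda$ be the set of powers of two in $[M^{1/4},M^{2/3}]$, and define
\[
 \hat\lambda=\min\bigl\{\lambda\in\Lambda:\ \|v_\lambda-v_{\lambda'}\|_n\le12\kappa^2\tau_{\lambda'}
 \ \text{ for all }\lambda'\in\Lambda\text{ with }\lambda'\ge\lambda\bigr\}.
\]
This rule uses only the data, the kernel and $\sigma$.

\begin{thm}\label{thm:adapt}
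Take random times, $M\ge c$ and $N_0\ge M$. With probability at least $1-cM^{-1/20}\log M$,
\[
 \|\hat u_{\hat\lambda}-u^*\|_\rho\le28\min_{\lambda\in\Lambda}\bigl(\beta_\lambda+3\kappa^2\tau_\lambda\bigr).
\]
In particular, $\|\hat u_{\hat\lambda}-u^*\|_\rho\to0$ in probability for every flow of finite energy.
\end{thm}

For $0<r\le1$ and $L>0$, let $\mathcal P(r,L)$ be the class of flows with $V\le L^2$ and $\beta_\lambda\le L\lambda^{-r}$ for all $\lambda\ge1$. Exponents $r>1$ force $u^*=0$, since $\beta_\lambda\ge\|u^*\|_\rho/(1+\lambda\|A\|^2)$. The source condition $u^*=(A^*A)^rw$ gives $\beta_\lambda\le\|w\|_\rho\lambda^{-r}$. More concretely, and whatever the marginals are, $u^*=\nabla\psi$ with $\psi\in\cH$ gives $r=1/4$, by \eqref{eq:jumpbound} below with $t=1$. If $u^*=\cG F$ with $F\in H^1(0,1;\cH)$ and $F(1)=0$, then $u^*=-A^*F'$, which gives $r=1/2$.

\begin{thm}\label{thm:minimax}
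Assume {\rm(A2$^+$)}, and let constants depend also on $r$ and $L$.
\begin{enumerate}
\item[\rm(a)] For either design, all $M,N,N_0$, and every estimator $\tilde u$,
\[
 \sup_{\mu\in\mathcal P(r,L)}\Prob\Bigl(\|\tilde u-u^*\|_\rho^2\ge c^{-1}n^{-4r/(4r+3)}\Bigr)\ge\frac12 .
\]
\item[\rm(b)] Let $N_0\ge n$. Take either random times with $N$ bounded by a fixed constant, on which $c$ may depend, or a grid with $N\le\sqrt M$. For $\lambda=n^{2/(4r+3)}$ and large $M$,
\[
 \sup_{\mu\in\mathcal P(r,L)}\E\|\hat u_\lambda-u^*\|_\rho^2\le c\,n^{-4r/(4r+3)} .
\]
In the first case, $\|\hat u_{\hat\lambda}-u^*\|_\rho^2$ obeys the same bound with probability tending to one, uniformly on $\mathcal P(r,L)$.
\end{enumerate}
\end{thm}

The proofs are in Appendices~\ref{app:adapt} and~\ref{app:minimax}. The exponent is the classical one for the derivative of a function of one variable with smoothness $2r+1$ \citep{Stone}. It also appears in \citet{YBM} for $d=1$ and temporal smoothness $2r$. Their H\"older classes differ from ours, in which spatial regularity is measured by the kernel.

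\section{Illustration}\label{sec:examples}

Let $d=1$ and $K(z)=e^{-|z|^2/2}$, so that $\|G_z\|=1$ and $0\le S_t\le I$.

\paragraph{Gaussian translation.}
The flow $\mu_t=\mathcal N(-1+2t,1)$ underlies Experiments~1 and~7 of \citet{Nakano}. Here $\Theta_t(t,x)=2^{-1/2}e^{-(x+1-2t)^2/4}$, so $\|\Theta_t\|^2=3^{-1/2}$ and $\langle S_t\Theta_t,\Theta_t\rangle=2^{-9/2}$. The inequality $S_t\le S_t^{1/2}$ and the Cauchy--Schwarz inequality give $0.011\le\Gamma_\infty\le0.040$, for every $\sigma$.

\paragraph{Two moving atoms.}
Let $\sigma=0$ and $\mu_t=(\delta_{m(t)}+\delta_{m(t)+1})/2$ with $m\in H^1(0,1)$. There is no density, and $u^*=m'(t)$ may be unbounded. The vectors $\partial_xk_z$ at the two atoms are orthonormal, so $S_t$ is half of the projection onto their span. The feature $k_z$ of one atom is orthogonal to its own derivative and has inner product $\pm e^{-1/2}$ with that of the other. Therefore
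\[
 \Gamma_N=\frac{1+1/N}{8\sqrt2\,e}.
\]
With random times, passing from one particle per time to infinitely many only halves the squared sampling error.

\section{Conclusion}

The minimizers of the kernel objective converge for every flow of finite energy, with or without noise. For random times and nondegenerate flows, the admissible diverging weights are exactly those with $\lambda=o(M^{2/3})$, and a nearly optimal one can be read from the data.

\emph{Grids.} On a grid, Theorem~\ref{thm:bound}(b) allows larger weights when $N$ grows. We have proved only sufficiency there. We have also not determined the minimax rate over $\mathcal P(r,L)$ when $N$ is much larger than $\sqrt M$.

\appendix

\section{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

In both cases $1\le\lambda\le n/(2\kappa^2)$ once $c$ is large. Put
\[
 \alpha=1/\lambda,\quad C=AA^*,\quad \hat C=\hat A\hat A^*,\quad P=(\alpha+C)^{1/2},\quad
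 \delta=\delta_\lambda=\|P^{-1}(\hat C-C)P^{-1}\|,
\]
and $\hat R_\lambda=(I+\lambda\hat A^*\hat A)^{-1}$. We repeatedly use
\begin{equation}\label{eq:spectral}
 \lambda R_\lambda A^*=A^*(\alpha+C)^{-1},\qquad 0\le R_\lambda\le I,\qquad \|R_\lambda A^*\|\le\tfrac12\lambda^{-1/2},
\end{equation}
and the same relations with hats.

\medskip
Step (i). A deterministic comparison. Let $Z=\hat F[u_\lambda]-F[u_\lambda]$ and $f=\lambda\cG Z$. Consider any decomposition $Z=\cI y+U$ with $y\in Y$. With $g=\lambda\cG U$ we have $f=\lambda A^*y+g$, and so
\begin{equation}\label{eq:Rf}
 R_\lambda f=A^*(\alpha+C)^{-1}y+R_\lambda g,\qquad \|R_\lambda f\|_\rho\le\sqrt\lambda\|y\|_Y+\|g\|_\rho .
\end{equation}
We claim that, if $\delta\le1/2$,
\begin{multline}\label{eq:compare}
 \|\hat u_\lambda-u_\lambda-R_\lambda f\|_\rho+\bigl|\|v_\lambda-u_\lambda\|_n-\|R_\lambda f\|_\rho\bigr|\\
 \le c\Bigl\{\Bigl(\sqrt\delta+\frac\lambda n\Bigr)\sqrt\lambda\|y\|_Y+\|g\|_\rho+\|g\|_n+\frac\lambda n(1+\|u_\lambda\|_n)\Bigr\}.
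\end{multline}

Put $e=v_\lambda-u_\lambda$, $g_0=\lambda D[v_\lambda]$ and $\hat y=(\alpha+\hat C)^{-1}y$. By \eqref{eq:F}, $\hat F[v_\lambda]=\hat F[u_\lambda]-\cI\hat Ae$. Hence \eqref{eq:ulam} and \eqref{eq:EL} give $\hat u_\lambda-u_\lambda=f-\lambda A^*\hat Ae$ everywhere, and $e=\hat R_\lambda(f+g_0)$ on the sample. Inserting $f=\lambda A^*y+g$, we get
\begin{equation}\label{eq:error}
 e=\hat A^*\hat y+\hat R_\lambda(g+g_0),\qquad
 \hat u_\lambda-u_\lambda=A^*\hat y+g-A^*(\alpha+\hat C)^{-1}\hat A(g+g_0).
\end{equation}
The first identity yields
\[
 \|g_0\|_n\le\frac{\kappa^2\lambda}n(1+\|v_\lambda\|_n)
 \le\frac{\kappa^2\lambda}n\bigl(1+\|u_\lambda\|_n+\sqrt\lambda\|y\|_Y+\|g\|_n+\|g_0\|_n\bigr).
\]
Since $\kappa^2\lambda/n\le1/2$, the last term can be absorbed, and $\|g_0\|_n$ is bounded by the right-hand side of \eqref{eq:compare}.

Next, $\alpha+\hat C=P(I+\mathsf E)P$ with $\|\mathsf E\|=\delta\le1/2$, while $\|A^*P^{-1}\|\le1$ and $\|P^{-1}\|\le\sqrt\lambda$. Therefore
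\begin{gather*}
 \|A^*\hat y-A^*(\alpha+C)^{-1}y\|_\rho\le2\delta\sqrt\lambda\|y\|_Y,\\
 \bigl|\|\hat A^*\hat y\|_n^2-\|A^*\hat y\|_\rho^2\bigr|\le\delta\|P\hat y\|_Y^2\le4\delta\lambda\|y\|_Y^2,\\
 \|A^*(\alpha+\hat C)^{-1}\hat A\|\le\|P(\alpha+\hat C)^{-1/2}\|\,\|(\alpha+\hat C)^{-1/2}\hat A\|\le\sqrt2 .
\end{gather*}
Comparing \eqref{eq:error} with \eqref{eq:Rf} proves \eqref{eq:compare}. For any value of $\delta$, \eqref{eq:linear}, \eqref{eq:F} and \eqref{eq:ulam} give the crude bounds
\begin{equation}\label{eq:crude}
 \|v_\lambda\|_n\le c\lambda,\qquad \sup|\hat u_\lambda|\le c\lambda^2,\qquad \sup|u_\lambda|\le c\sqrt\lambda .
\end{equation}

\medskip
Step (ii). Control of $\delta$. We use \citet[Theorem~7.7.1]{Tropp}. It states that if $X_j$ are independent centered Hermitian matrices with $X_j\le\theta I$ and $\sum_j\E X_j^2\le\mathsf V$, then for $x\ge\|\mathsf V\|^{1/2}+\theta/3$ the largest eigenvalue of $\sum_jX_j$ exceeds $x$ with probability at most
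\[
 4\,\frac{\tr\mathsf V}{\|\mathsf V\|}\exp\Bigl(-\frac{x^2/2}{\|\mathsf V\|+\theta x/3}\Bigr).
\]
Let $0\le T_j\le\theta I$ be independent, and suppose that $\bar T=\sum_j\E T_j\le2I$. Apply the theorem to $\pm(T_j-\E T_j)$ with $\mathsf V=\theta(\bar T+\Pi)$, where $\Pi$ is a projection of rank one. Then $\theta\le\|\mathsf V\|\le3\theta$, and
\begin{equation}\label{eq:bernstein}
 \Prob\Bigl(\Bigl\|\sum_jT_j-\bar T\Bigr\|>x\Bigr)\le8(1+\tr\bar T)\,e^{-x^2/(7\theta)},\qquad 0<x\le1 .
\end{equation}
For the values of $x$ not covered by the theorem, the right-hand side exceeds one. Compression to increasing finite-dimensional subspaces extends \eqref{eq:bernstein} to trace-class operators on $Y$.

Define $A_z:\R^d\to Y$ by $A_zb=\one_{[s,1]}G_zb$. Then $C=\int A_zA_z^*\,d\rho$, $\hat C=\int A_zA_z^*\,d\hat\rho$ and $\tr A_zA_z^*\le\kappa^2$. For random times, call a time together with its $N$ particles a block, and let $T_m$ be the contribution of block $m$ to $P^{-1}\hat CP^{-1}$. We may take $\theta=\kappa^2\lambda/M$, and $\bar T=P^{-1}CP^{-1}\le I$ has trace at most $\kappa^2\lambda$. Hence, for $\lambda\le M^{3/4}$,
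\begin{equation}\label{eq:delta}
 \Prob(\delta>M^{-1/10})\le cM\exp(-M^{1/20}/c).
\end{equation}

\medskip
Step (iii). Random times. For $s\in[0,1]$ and $h>0$, split a jump into a ramp and a remainder:
\begin{equation}\label{eq:ramp}
 \one_{[0,s]}=\cI\bigl(h^{-1}\one_{[s-h,s]}\bigr)+\vartheta_{s,h},\qquad
 \vartheta_{s,h}(t)=\Bigl(1-\frac{s-t}h\Bigr)\one_{[s-h,s]}(t).
\end{equation}
For a finite signed measure $\pi$ define the $\cH$-valued functions of time
\begin{gather*}
 Z_1[\pi]=\int\one_{[0,s]}\,k_z\,\pi(dz),\qquad
 \xi[\pi]=\int\one_{[s,1]}\bigl(\ell_z+G_zu_\lambda(z)\bigr)\pi(dz),\\
 y_h[\pi]=\int h^{-1}\one_{[s-h,s]}\,k_z\,\pi(dz),\qquad
 U_h[\pi]=\int\vartheta_{s,h}\,k_z\,\pi(dz).
\end{gather*}
Then $Z_1[\pi]=\cI y_h[\pi]+U_h[\pi]$, and by \eqref{eq:F},
\begin{equation}\label{eq:Z}
 Z=Z_1[\hat\rho-\rho]-\cI\hat\xi,\qquad \hat\xi:=\xi[\hat\rho-\rho]+\hat\Theta_0-\Theta_0 .
\end{equation}
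We take $y=y_h[\hat\rho-\rho]-\hat\xi$ and $U=U_h[\hat\rho-\rho]$. For a Hilbert-valued function $\Phi$, independence of the blocks and Jensen's inequality within a block give
$\E\|\int\Phi\,d(\hat\rho-\rho)\|^2\le M^{-1}\int\|\Phi\|^2d\rho$.
Since $\|u_\lambda\|_\rho^2\le V$, it follows that
\begin{equation}\label{eq:var}
 \E\|y_h[\hat\rho-\rho]\|_Y^2\le\frac{\kappa^2}{Mh},\qquad
 \E\|\hat\xi\|_Y^2\le\frac cM+\frac c{N_0},\qquad
 \E\|U(t)\|^2\le\frac{\kappa^2h}M
\end{equation}
for each fixed $t$. To evaluate $U$ at $t_m$, condition on block $m$. Its contribution has norm at most $2\kappa/M$, and the other contributions remain independent and centered. Thus $\E\|U(t_m)\|^2\le\kappa^2h/M+4\kappa^2/M^2$. With $h=\eta\lambda^{-1/2}$ and $0<\eta\le1$, we obtain
\begin{equation}\label{eq:noise}
 \lambda\E\|y\|_Y^2\le c\Bigl(\frac{\tau_\lambda^2}\eta+\frac\lambda{N_0}\Bigr),\qquad
 \E\bigl(\|g\|_\rho^2+\|g\|_n^2\bigr)\le c\Bigl(\eta\tau_\lambda^2+\frac{\lambda^2}{M^2}\Bigr).
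\end{equation}
Also $\E\|u_\lambda\|_n^2\le V$ and $\lambda^2/M^2\le\tau_\lambda^2$. Take $\eta=1$. Use \eqref{eq:Rf}, \eqref{eq:compare} and \eqref{eq:noise} on $\{\delta\le1/2\}$, and \eqref{eq:crude} and \eqref{eq:delta} on its complement. This gives
\[
 \E\|v_\lambda-u_\lambda\|_n^2+\E\|\hat u_\lambda-u_\lambda\|_\rho^2\le c(\tau_\lambda^2+\lambda/N_0).
\]
Since $\E\|u_\lambda-u^*\|_n^2=\|u_\lambda-u^*\|_\rho^2=\beta_\lambda^2$, part (a) follows.

\medskip
Step (iv). Grids. Assume (A2$^+$) and put $\bar\ell_t=\int\ell_{(t,x)}\mu_t(dx)$. For $\varphi,\psi$ in the unit ball of $\cH$, the functions $\varphi$, $\cL\varphi$ and $\nabla\varphi\cdot\nabla\psi$ are bounded in $C_b^2$. Their $\mu_t$-integrals at time $t$ are $\langle\Theta_t,\varphi\rangle$, $\langle\bar\ell_t,\varphi\rangle$ and $\langle S_t\varphi,\psi\rangle$. Testing the equation for $u^*$ with these functions gives, for $t\le t'$,
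\begin{equation}\label{eq:reg}
 \|\Theta_{t'}-\Theta_t\|+\|\bar\ell_{t'}-\bar\ell_t\|+\|S_{t'}-S_t\|
 \le c\int_t^{t'}\bigl(1+\|u^*(s,\cdot)\|_{L^2(\mu_s)}\bigr)ds .
\end{equation}
So these three curves have total variation at most $c$.

Let $\bar\rho=\E\hat\rho$ and $\bar C=\E\hat C$. The average of a function over the grid differs from its integral by at most its total variation divided by $M$. Apply this to the following functions of $s$:
\[
 \one[t\le s]\,\Theta_s,\qquad \one[s\le t]\bigl(\bar\ell_s+S_s(\cI y_\lambda)(s)\bigr),\qquad
 \langle S_s(\cI y')(s),(\cI y')(s)\rangle\quad(\|y'\|_Y\le1).
\]
By \eqref{eq:reg} and \eqref{eq:ulam}, we get
\[
 \sup_t\|Z_1[\bar\rho-\rho](t)\|\le\frac cM,\qquad
 \|\xi[\bar\rho-\rho]\|_Y\le\frac{c\sqrt\lambda}M,\qquad
 \|\bar C-C\|\le\frac cM .
\]
If the constant in the statement is large, then $\lambda\|\bar C-C\|\le1/4$. Hence $\E\|u_\lambda\|_n^2=\langle\bar Cy_\lambda,y_\lambda\rangle_Y\le2V$. Moreover \eqref{eq:bernstein}, with one summand per particle, $\theta=\kappa^2\lambda/n$ and $x=1/4$, gives $\Prob(\delta>1/2)\le cn\exp(-n^{1/4}/c)$.

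Now take $h=\lambda^{-1/2}$, $y=y_h[\hat\rho-\bar\rho]-\hat\xi$ and $U=U_h[\hat\rho-\bar\rho]+Z_1[\bar\rho-\rho]$. The particles are independent, so
$\E\|\int\Phi\,d(\hat\rho-\bar\rho)\|^2\le n^{-1}\int\|\Phi\|^2d\bar\rho$.
A time interval of length $h$ has $\bar\rho$-mass at most $h+2/M\le3h$. Therefore
\[
 \lambda\E\|y\|_Y^2+\lambda^2\sup_t\E\|U(t)\|^2\le c\Bigl(\frac{\lambda^{3/2}}n+\frac{\lambda^2}{M^2}+\frac\lambda{N_0}\Bigr).
\]
The times being deterministic, the second term controls both $\E\|g\|_\rho^2$ and $\E\|g\|_n^2$. Part (b) now follows from \eqref{eq:Rf}, \eqref{eq:compare} and \eqref{eq:crude} as before.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Part (b) follows from Theorem~\ref{thm:bound}(a) and $\beta_\lambda\to0$. In Step (i) we only use (A1), (A2), $N_0\ge M\ge c$ and $1\le\lambda\le M^{3/4}$.

\medskip
Step (i). Linearization. Let $\bar k_m$ be the average of $k_z$ over block $m$, and put
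\[
 \zeta_m=\lambda R_\lambda\cG(\one_{[0,t_m]}\bar k_m),\qquad
 \bar\zeta=\frac1M\sum_{m=1}^M(\zeta_m-\E\zeta_m).
\]
The $\zeta_m$ are i.i.d.\ in $L^2(\rho)$. By \eqref{eq:Z}, $R_\lambda f=\bar\zeta-\lambda R_\lambda A^*\hat\xi$. By \eqref{eq:spectral} and \eqref{eq:var}, the last term has mean square norm at most $c\lambda/M=c\tau_\lambda^2\lambda^{-1/2}$. Combining \eqref{eq:compare} with \eqref{eq:noise} for $\eta=M^{-1/20}$, we find that
\[
 \mathcal E:=\|\hat u_\lambda-u_\lambda-\bar\zeta\|_\rho+\bigl|\|v_\lambda-u_\lambda\|_n-\|\bar\zeta\|_\rho\bigr|
\]
satisfies
\begin{equation}\label{eq:lin}
 \E\bigl[\mathcal E^2\,\one[\delta\le M^{-1/10}]\bigr]\le c\,\tau_\lambda^2\bigl(M^{-1/20}+\lambda^{-1/2}\bigr).
\end{equation}

For $t\in[0,1]$ define a seminorm on $\cH$ by $|k|_{\lambda,t}=\lambda^{1/4}\|R_\lambda\cG(\one_{[0,t]}k)\|_\rho$. For any $\eta>0$, \eqref{eq:ramp} with $h=\eta\lambda^{-1/2}$ and \eqref{eq:spectral} give
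\begin{equation}\label{eq:jump}
 |k|_{\lambda,t}\le\frac{\|k\|}{2\sqrt\eta}+\sqrt\eta\sup_{|s-t|\le\eta\lambda^{-1/2}}\langle S_sk,k\rangle^{1/2}.
\end{equation}
Taking $\eta=1$, we have
\begin{equation}\label{eq:jumpbound}
 |k|_{\lambda,t}\le\tfrac32\kappa\|k\|,\qquad \|\zeta_m\|_\rho\le\tfrac32\kappa^2\lambda^{3/4}.
\end{equation}
For $w\in L^2(\rho)$ we have $\langle\zeta_1,w\rangle_\rho=\lambda\langle\bar k_1,(AR_\lambda w)(t_1)\rangle$. As $t_1$ is uniform,
\begin{equation}\label{eq:weak}
 \E\langle\zeta_1,w\rangle_\rho^2\le\kappa^2\lambda^2\|AR_\lambda w\|_Y^2\le\kappa^2\lambda\|w\|_\rho^2 .
\end{equation}
Thus $\|\E\zeta_1\|_\rho^2\le c\lambda$, and the covariance operator $\Sigma$ of $\zeta_1$ has $\|\Sigma\|\le c\lambda$ and $\tr\Sigma\le c\lambda^{3/2}$. The variable $M\|\bar\zeta\|_\rho^2$ has mean $\E\|\zeta_1\|_\rho^2-\|\E\zeta_1\|_\rho^2$. Its diagonal and off-diagonal parts are uncorrelated, so its variance is at most
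\[
 M^{-1}\E\|\zeta_1-\E\zeta_1\|_\rho^4+2\tr\Sigma^2\le c\lambda^3(M^{-1}+\lambda^{-1/2}).
\]
Consequently
\begin{equation}\label{eq:conc}
 \E\Bigl(\tau_\lambda^{-2}\|\bar\zeta\|_\rho^2-\E|\bar k_1|_{\lambda,t_1}^2\Bigr)^2\le c(M^{-1}+\lambda^{-1/2}).
\end{equation}

\medskip
Step (ii). The response to one jump. We show that, for $t\in(0,1)$ and $k\in\cH$,
\begin{equation}\label{eq:limit}
 \lim_{\lambda\to\infty}|k|_{\lambda,t}^2=\tfrac14\langle S_t^{1/2}k,k\rangle .
\end{equation}
The integrand in \eqref{eq:reg} is square integrable. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:half}
 \|S_s-S_t\|\le c|s-t|^{1/2},\qquad \|S_s-S_t\|=o(|s-t|^{1/2})\quad(s\to t).
\end{equation}
If $k\in\ker S_t$, let $\lambda\to\infty$ and then $\eta\to\infty$ in \eqref{eq:jump} to get $|k|_{\lambda,t}\to0$. The operator $S_t$ is compact and the seminorms are uniformly bounded. It therefore suffices to treat a finite orthogonal sum $k=\sum_jk_j$ with $S_tk_j=a_j^2k_j$ and $a_j>0$. Put $h=\lambda^{-1/2}$ and
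\[
 F(s)=\frac12\operatorname{sgn}(t-s)\sum_je^{-a_j|s-t|/h}k_j,\qquad
 y(s)=\frac1{2h}\sum_ja_je^{-a_j|s-t|/h}k_j .
\]
Away from $t$ we have $F'=y$ and $y'=\lambda S_tF$. At $t$, the function $y$ is continuous and $F$ jumps by $-k$. Hence $\one_{[0,t]}k=F+\cI y-F(1)$ almost everywhere, and so
\begin{equation}\label{eq:approx}
 R_\lambda\cG(\one_{[0,t]}k)=\cG F+R_\lambda A^*(y-\lambda A\cG F)-R_\lambda\cG\bigl(\one_{[0,1]}F(1)\bigr).
\end{equation}
Moreover
\[
 (y-\lambda A\cG F)(t')=y(0)+\lambda\int_0^{t'}(S_t-S_s)F(s)\,ds .
\]
Both $y(0)$ and $F(1)$ are exponentially small in $1/h$. By \eqref{eq:half} and dominated convergence, the last integral is $o(h^{3/2})$ uniformly in $t'$. Since $\|R_\lambda A^*\|\le h/2$ and $\lambda=h^{-2}$, the last two terms of \eqref{eq:approx} have norm $o(h^{1/2})$. Finally,
\[
 \|\cG F\|_\rho^2=\int_0^1\langle S_sF(s),F(s)\rangle\,ds=\frac h4\sum_ja_j\|k_j\|^2+o(h),
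\]
which proves \eqref{eq:limit}.

\medskip
Step (iii). Proof of (a). Given $t_1$, the particles of the first block are i.i.d., so
\[
 \E|\bar k_1|_{\lambda,t_1}^2=\int_0^1\Bigl\{\Bigl(1-\frac1N\Bigr)|\Theta_t|_{\lambda,t}^2
 +\frac1N\int|k_{(t,x)}|_{\lambda,t}^2\,\mu_t(dx)\Bigr\}dt .
\]
By \eqref{eq:jumpbound}, \eqref{eq:limit} and dominated convergence, this equals $\Gamma_N+o(1)$ uniformly in $N$. Then \eqref{eq:conc} gives $\|\bar\zeta\|_\rho^2=(\Gamma_N+o_\Prob(1))\tau_\lambda^2$, while \eqref{eq:lin} and \eqref{eq:delta} give $\mathcal E=o_\Prob(\tau_\lambda)$. This proves \eqref{eq:exact1}. It also shows that $\hat u_\lambda-u^*=\bar\zeta-R_\lambda u^*+o_\Prob(\tau_\lambda)$ in $L^2(\rho)$. By \eqref{eq:weak},
\[
 \E\langle\bar\zeta,R_\lambda u^*\rangle_\rho^2\le\kappa^2\lambda^{-1/2}\tau_\lambda^2\beta_\lambda^2 .
\]
So the cross term is negligible, and \eqref{eq:exact2} follows.

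\medskip
Step (iv). Proof of (c). Suppose that $\lambda\ge\lambda':=\varepsilon M^{2/3}$ along a subsequence, for some $\varepsilon>0$. We work along this subsequence, on the event that $v$ is stationary. By \eqref{eq:linear}, $(1/\lambda+B)v=(1/\lambda'+B)v_{\lambda'}$. Hence
\[
 v-v_{\lambda'}=(1-\lambda'/\lambda)\,w,\qquad w=(I+\lambda'B)^{-1}v .
\]
We have $w=\hat R_{\lambda'}(v+\lambda'D_0w)$ and $\|\lambda'D_0\|\le1/2$ for large $M$. So, for every $y\in Y$,
\[
 \|v-v_{\lambda'}\|_n\le2\|\hat R_{\lambda'}v\|_n
 \le2\|v-u^*\|_n+2\|u^*-A^*y\|_n+\|y\|_Y/\sqrt{\lambda'} .
\]
Here $\E\|u^*-A^*y\|_n^2=\|u^*-A^*y\|_\rho^2$ can be made arbitrarily small, because $u^*\in\overline{\operatorname{ran}A^*}$. Thus $\|v-v_{\lambda'}\|_n\to0$ in probability. Since $\E\|u_{\lambda'}-u^*\|_n^2=\beta_{\lambda'}^2\to0$, also $\|v_{\lambda'}-u_{\lambda'}\|_n\to0$ in probability. But \eqref{eq:exact1} gives $\|v_{\lambda'}-u_{\lambda'}\|_n^2\ge\varepsilon^{3/2}\Gamma_\infty+o_\Prob(1)$, a contradiction.

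\medskip
Step (v). Proof of (d). If $\Gamma_\infty=0$, then $S_t\Theta_t=0$ for a.e.\ $t$. For such $t$,
\[
 \nabla\Theta_t(t,x)=\int_{x'\ne x}\phi'(|x-x'|)\frac{x-x'}{|x-x'|}\,\mu_t(dx')=0\qquad\text{for $\mu_t$-a.e.\ }x .
\]
Integrate against the bounded, strictly monotone map $\Psi(x)=x/\sqrt{1+|x|^2}$ and symmetrize:
\[
 \iint_{x\ne x'}\frac{\phi'(|x-x'|)}{|x-x'|}\,(x-x')\cdot\bigl(\Psi(x)-\Psi(x')\bigr)\,\mu_t(dx)\mu_t(dx')=0 .
\]
The integrand is strictly negative, so $\mu_t$ is a Dirac mass. By weak continuity this holds for every $t$.\qed

\section{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

Put $b_\lambda=3\kappa^2\tau_\lambda$ and let $\lambda\in\Lambda$. Apply Markov's inequality to \eqref{eq:lin} and \eqref{eq:conc}, and use \eqref{eq:delta} and \eqref{eq:jumpbound}. Outside an event of probability $cM^{-1/20}$ we get $\delta_\lambda\le1/4$, $\mathcal E\le\tau_\lambda$ and $\|\bar\zeta\|_\rho\le2\kappa^2\tau_\lambda$. By a union bound, with the stated probability,
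\begin{equation}\label{eq:good}
 \delta_\lambda\le\tfrac14,\qquad \|v_\lambda-u_\lambda\|_n\le b_\lambda,\qquad
 \|\hat u_\lambda-u_\lambda\|_\rho\le b_\lambda\qquad\text{for all }\lambda\in\Lambda .
\end{equation}
We argue on this event.

For $\lambda\le\lambda'$ in $\Lambda$, put $\alpha=1/\lambda$ and $\alpha'=1/\lambda'$. Then $u_{\lambda'}-u_\lambda=A^*y$ with $y=\{(\alpha'+C)^{-1}-(\alpha+C)^{-1}\}Au^*$. If $\pi$ is the spectral measure of $A^*A$ at $u^*$, then
\[
 \langle(\alpha'+C)y,y\rangle_Y=\int\frac{x(\alpha-\alpha')^2}{(\alpha'+x)(\alpha+x)^2}\,\pi(dx)
 \le\int\frac{\alpha^2}{(\alpha+x)^2}\,\pi(dx)=\beta_\lambda^2 .
\]
Since $\delta_{\lambda'}\le1/4$, it follows that
\begin{equation}\label{eq:biasnorm}
 \|u_{\lambda'}-u_\lambda\|_\rho\le\beta_\lambda,\qquad
 \bigl|\|u_{\lambda'}-u_\lambda\|_n-\|u_{\lambda'}-u_\lambda\|_\rho\bigr|\le\beta_\lambda/2 .
\end{equation}

Let $\lambda_0$ be the least $\lambda\in\Lambda$ with $\beta_\lambda\le b_\lambda$, or $\max\Lambda$ if there is none. For $\lambda'>\lambda_0$ in $\Lambda$, \eqref{eq:good} and \eqref{eq:biasnorm} give
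$\|v_{\lambda_0}-v_{\lambda'}\|_n\le b_{\lambda_0}+b_{\lambda'}+\frac32\beta_{\lambda_0}\le4b_{\lambda'}$.
Hence $\hat\lambda\le\lambda_0$. The definition of $\hat\lambda$ and \eqref{eq:good} now give $\|u_{\hat\lambda}-u_{\lambda_0}\|_n\le6b_{\lambda_0}$. By \eqref{eq:biasnorm},
\[
 \beta_{\hat\lambda}\le\beta_{\lambda_0}+\|u_{\hat\lambda}-u_{\lambda_0}\|_\rho
 \le\beta_{\lambda_0}+6b_{\lambda_0}+\beta_{\hat\lambda}/2 .
\]
Therefore $\|\hat u_{\hat\lambda}-u^*\|_\rho\le\beta_{\hat\lambda}+b_{\hat\lambda}\le2\beta_{\lambda_0}+13b_{\lambda_0}$.

Let $\lambda\in\Lambda$. If $\lambda>\lambda_0$, then $\beta_{\lambda_0}\le b_{\lambda_0}\le b_\lambda$. If $\lambda<\lambda_0$, then $\beta_{\lambda_0}\le\beta_\lambda$ and $b_{\lambda_0}\le2b_{\lambda_0/2}<2\beta_{\lambda_0/2}\le2\beta_\lambda$. In these cases, and trivially for $\lambda=\lambda_0$, we get $2\beta_{\lambda_0}+13b_{\lambda_0}\le28(\beta_\lambda+b_\lambda)$. For consistency, evaluate this bound at a weight of order $M^{1/2}$.\qed

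\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

For (b), the chosen weight satisfies $\lambda^{-2r}=\lambda^{3/2}/n=n^{-4r/(4r+3)}$ and $\lambda\le n^{2/3}$. On a grid with $N\le\sqrt M$, it also satisfies $\lambda=o(M)$ and $\sqrt\lambda N\le M$, so that $\lambda^2/M^2\le\lambda^{3/2}/n$. The bounds in expectation thus follow from Theorem~\ref{thm:bound}. The assertion on $\hat\lambda$ follows from Theorem~\ref{thm:adapt}, since for large $M$ the set $\Lambda$ contains a point within a factor two of $M^{2/(4r+3)}$.

For (a) we construct drifts which oscillate in time and hardly move the marginals. Some care is needed, because the operator $A$ that defines the class depends on the flow.

\medskip
Step (i). The drifts. Let $\mathsf B$ be the open unit ball of $\R^d$, and fix $w_0\in C_c^\infty(\mathsf B;\R^d)$ with $\mathrm{div}\,w_0\not\equiv0$. Put
\[
 m_t=\int G_{(t,x)}w_0(x)\,dx=-\int k_{(t,x)}\,\mathrm{div}\,w_0(x)\,dx,\qquad b(x)=G_{(t,x)}^*m_t .
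\]
By (A2$^+$), $m$ and $b$ are of class $C_b^3$. By translation invariance, $b$ does not depend on $t$, and neither does $\gamma:=\|m_t\|^2=\int b\cdot w_0\,dx$. The Fourier isometry and (A1) give $\gamma>0$.

For $a\in C_c^\infty(0,1)$ define $u_a=\cG F_a$, where $F_a(t)=\int_t^1\int_0^{t'}a'''(s)m_s\,ds\,dt'$. Integration by parts gives
\[
 F_a(t)=-a'(t)m_t+2a(t)m_t'+3\int_t^1a(s)m_s''\,ds-\int_t^1\!\!\int_0^{t'}a(s)m_s'''\,ds\,dt' .
\]
Hence
\begin{equation}\label{eq:ua}
 u_a(t,x)=-a'(t)b(x)+e_a(t,x),\qquad |e_a|+\|\nabla e_a\|\le c\|a\|_\infty\le c\|a'\|_\infty .
\end{equation}
Let $\mu^a$ be the flow of marginals of $dX_t=u_a(t,X_t)\,dt+\sigma\,dW_t$, where $W$ is a Brownian motion independent of $X_0\sim\mathcal N(0,I)$.

\medskip
Step (ii). The bias of $\mu^a$. Given $W$, write $X_t=X_0+\sigma W_t+\Xi_t(X_0)$, where
\[
 \Xi_t(x)=\int_0^tu_a\bigl(s,x+\sigma W_s+\Xi_s(x)\bigr)ds .
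\]
From now on $\|a'\|_\infty$ is below a small constant. Gronwall's inequality then gives $|\Xi_t|\le1$ and $\|\nabla\Xi_t\|\le1/2$, so $x\mapsto x+\Xi_t(x)$ is a $C^1$ diffeomorphism. By a change of variables, the conditional density of $X_t$ on $\mathsf B$ is at least $c^{-1}\exp(-(2+\sigma|W_t|)^2/2)$. Thus $\mu_t^a$ has a density $p^a(t,\cdot)$ with
\begin{equation}\label{eq:lower}
 p^a\ge c^{-1}\quad\text{on }[0,1]\times\mathsf B .
\end{equation}
Let $w=a'''w_0/p^a$ on $[0,1]\times\mathsf B$ and $w=0$ elsewhere. For the operator $A$ of the flow $\mu^a$ we have $(Aw)(t)=\int_0^ta'''(s)m_s\,ds$, so $u_a=A^*Aw$. By It\^o's formula $u_a\in\mathcal U_\sigma$. Being orthogonal to $\ker A$, the field $u_a$ is the minimizer of $(P)$ for $\mu^a$. Therefore
\begin{equation}\label{eq:class}
 V_\sigma(\mu^a)\le c\|a'\|_\infty^2,\qquad
 \beta_\lambda\le\min\{\|u_a\|_\rho,\|w\|_\rho/\lambda\}\le c\min\{\|a'\|_\infty,\|a'''\|_\infty/\lambda\}.
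\end{equation}

\medskip
Step (iii). The marginals. Let $\Phi_s$ be either $b(X_s)$ or $\nabla b(X_s)(I+\nabla\Xi_s(X_0))$. Both are bounded It\^o processes with bounded coefficients. Hence
$\int_0^ta'(s)\Phi_s\,ds=a(t)\Phi_t-\int_0^ta(s)\,d\Phi_s$
has mean square at most $c\|a\|_\infty^2$. By \eqref{eq:ua},
\[
 \E\bigl[|\Xi_t(X_0)|^2+\|\nabla\Xi_t(X_0)\|^2\bigr]\le c\|a\|_\infty^2 .
\]
Given $W$, the relative entropy of the law of $X_0+\Xi_t(X_0)$ with respect to $\mathcal N(0,I)$ is
\[
 \E\bigl[X_0\cdot\Xi_t+\tfrac12|\Xi_t|^2-\log\det(I+\nabla\Xi_t)\bigm|W\bigr].
\]
Gaussian integration by parts replaces $X_0\cdot\Xi_t$ by $\tr\nabla\Xi_t$, and $|\tr Q-\log\det(I+Q)|\le c\|Q\|^2$ for matrices with $\|Q\|\le1/2$. Let $\mu^{\mathrm{ref}}$ be the flow for $a=0$, that is, the law of $X_0+\sigma W_t$. The data-processing inequality gives
\begin{equation}\label{eq:KL}
 \mathrm{KL}(\mu_t^a\,\|\,\mu_t^{\mathrm{ref}})\le c\|a\|_\infty^2,\qquad 0\le t\le1 .
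\end{equation}
The laws of the times and of the initial sample do not depend on $a$. So the relative entropy of the whole data set is at most $cn\|a\|_\infty^2$.

\medskip
Step (iv). Reduction to testing. Fix a nonzero $\chi\in C_c^\infty(0,1)$, a small $\varepsilon>0$, and a large integer $q_0\ge8$. Let $q=q_0+\lceil n^{1/(4r+3)}\rceil$ and
\[
 a_\theta(t)=\varepsilon q^{-2r-1}\sum_{j=1}^q\theta_j\,\chi(qt-j+1),\qquad\theta\in\{0,1\}^q .
\]
By \eqref{eq:class}, $V\le c\varepsilon^2$ and $\beta_\lambda\le c\varepsilon q^{-2r}\min\{1,q^2/\lambda\}\le c\varepsilon\lambda^{-r}$. So all these flows lie in $\mathcal P(r,L)$ if $\varepsilon$ is small.

By the Varshamov--Gilbert bound \citep[Lemma~2.9]{Tsybakov}, there are $\theta^0=0,\theta^1,\dots,\theta^{\mathsf m}$, with $\mathsf m\ge2^{q/8}$, at mutual Hamming distance at least $q/8$. For two of the corresponding functions $a$ and $\tilde a$, \eqref{eq:ua} gives
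\[
 \int_{\mathsf B}(u_a-u_{\tilde a})(t,x)\cdot w_0(x)\,dx=-\gamma\,(a-\tilde a)'(t)+O(\varepsilon q^{-2r-1}),
\]
while $\|(a-\tilde a)'\|_{L^2(0,1)}\ge\varepsilon q^{-2r}\|\chi'\|_{L^2}/\sqrt8$. If $q_0$ is large, the drifts are therefore separated by $c^{-1}\varepsilon q^{-2r}$ in $L^2([0,1]\times\mathsf B)$. By Step (iii), the relative entropies of the data with respect to $\theta^0$ are at most $cn\varepsilon^2q^{-4r-2}\le c\varepsilon^2\log\mathsf m$.

We apply \citet[Theorem~2.5]{Tsybakov}. It states that if $\mathsf m+1\ge3$ parameters are $2\varsigma$-separated, and these relative entropies are at most $\epsilon\log\mathsf m$ with $0<\epsilon<1/8$, then every estimator errs by at least $\varsigma$, under one of the parameters, with probability at least
\[
 \frac{\sqrt{\mathsf m}}{1+\sqrt{\mathsf m}}\Bigl(1-2\epsilon-\sqrt{2\epsilon/\log\mathsf m}\Bigr).
\]
With $\epsilon=c\varepsilon^2$ and $\varepsilon$ small, this is at least $1/2$. By \eqref{eq:lower}, $\|\cdot\|_\rho$ dominates a constant multiple of the norm of $L^2([0,1]\times\mathsf B)$ for each of these flows. Since $q\le cn^{1/(4r+3)}$, part (a) follows.\qed

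\end{document}
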